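\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.85in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\bf\large A Spectral Criterion for the Stability of Gaussian Maxima}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\{X_k\}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and correlations
$r(k)=\int_{[0,\pi]}\cos k\lambda\,d\mu(\lambda)$, and let $M_n=\max_{1\le k\le n}X_k$. Cut $[0,\pi]$
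into $n$ equal intervals, numbered $1,\dots,n$. Let $\Delta_n$ be the largest $\mu$-mass of a family of
these intervals whose numbers have distinct subset sums. We prove that
\[
M_n-a_n\to_{\PP}0\ \mbox{ for some constants } a_n\quad\mbox{if and only if}\quad\Delta_n\to0 .
\]
This follows from universal upper and lower bounds for $\Var M_n$ in terms of $\Delta_n$ alone. Thus the
validity of Gnedenko's law of large numbers for the maximum depends only on the null sets of $\mu$. The
law holds when $n^{-1}\sum_{k<n}r(k)^2=o(1/\log n)$, and it fails for an ergodic sequence for which
this average is $O(1/\log n)$. We prove the analogous bounds on finite abelian groups. We also give an
application to inference on the power of moments under a known ergodic Gaussian dependence.
\end{abstract}

\section{Motivation}

Chang, Li, Qi and Rosalsky (2017) estimate the power of moments $\theta=\sup\{r\ge0:\E|Y|^r<\infty\}$
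from an i.i.d.\ sample by
\[
\hat\theta_n=\frac{\log n}{\log\max_{1\le k\le n}|Y_k|}.
\]
We keep their convention $\log x=\ln(e\vee x)$. An estimator built from one order statistic can work
only because that statistic is almost deterministic, and those authors regard their results as
stability theorems for maxima. In their Remark 5.2 they recall the finer, additive form of stability due
to Gnedenko (1943): the maximum $M_n$ of $n$ independent standard normal variables satisfies
$M_n-\sqrt{2\log n}\to_{\PP}0$.

For independent observations, exact conditions for stability go back to Gnedenko (1943) and
Barndorff-Nielsen (1963). We ask for an exact condition under dependence. Call the maxima $M_n$ of a
sequence {\it stable} if $M_n-a_n\to_{\PP}0$ for some constants $a_n$.
{\it Which stationary Gaussian sequences have stable maxima?}

Sufficient conditions have been sought since Berman (1962). Berman (1964) obtained a Gumbel limit, and
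hence stability, when $r(n)\log n\to0$ or $\sum r(n)^2<\infty$. Pickands (1967) proved almost sure
versions. Slowly and regularly decaying correlations were treated by Mittal and Ylvisaker (1975, 1976)
and McCormick (1980); see Li and Muirhead (2026) for recent work on strong correlations. Stability is
equivalent to $\Var M_n\to0$, which Chatterjee (2014) calls superconcentration. He and Tanguy (2015)
proved variance bounds by hypercontractivity when the correlations decay. Ding, Eldan and Zhai (2015)
showed that always $\Var M_n\ge c/\log n$. To our knowledge, no necessary and sufficient condition on
the correlations or on the spectrum has been given.

One might expect the answer to be ergodicity, or a decay condition. It is in fact arithmetic. As a
heuristic, consider $X_k=d^{-1/2}\re\sum_{j\le d}z_je^{\ii k\lambda_j}$ with independent complex
Gaussian amplitudes. If the $d$ phases can be aligned at some time $k\le n$, then $M_n$ is close to
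$d^{-1/2}\sum|z_j|$, whose variance does not decrease with $d$. Alignment is possible, at least in part,
when the frequencies satisfy no relation with coefficients $0,\pm1$ at resolution $1/n$. We show that
this is the only obstruction to stability, and that the rest of the spectrum can never remove it. The
argument has four steps.

{\bf Step 1}. We reduce an upper bound for $\Var M_n$ to a bound for the first two Wiener chaos
components of $M_n$ (Lemmas 3.1 and 3.2).

{\bf Step 2}. We bound these components by the supremum of a random Fourier series, and bound that
supremum by extracting a set with distinct subset sums (Lemmas 3.3 and 3.4).

{\bf Step 3}. Conversely, we show that such a set forces fluctuations. The proof reveals noisy
information about the location of the maximum on many scales (Lemma 3.5).

{\bf Step 4}. We combine these bounds for sequences, and then for finite abelian groups.

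Section 2 states the results and Section 3 proves them. Section 4 returns to the power of moments.
Section 5 derives conditions that are easy to check and gives three examples.

\section{Statement of the main results}

Let $\{X_k;\,k\in\mathbb Z\}$ be a real stationary Gaussian sequence with $\E X_k=0$ and
\[
r(k)=\E X_0X_k=\int_{[0,\pi]}\cos k\lambda\,d\mu(\lambda),
\]
where $\mu$ is an arbitrary probability measure. Put $M_n=\max_{1\le k\le n}X_k$ and $m_n=\E M_n$. The
letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

A finite set of positive integers is {\it dissociated} if its subsets have distinct sums. With
$I_{n,1}=[0,\pi/n]$ and $I_{n,j}=((j-1)\pi/n,\,j\pi/n]$ for $2\le j\le n$, define
\[
\Delta_n=\Delta_n(\mu)=\max\Big\{\sum_{j\in\Lambda}\mu(I_{n,j}):\
\Lambda\subseteq\{1,\dots,n\}\mbox{ is dissociated}\Big\}.
\]
Singletons are dissociated, so $1/n\le\max_j\mu(I_{n,j})\le\Delta_n\le1$.

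\begin{theorem}
The following statements are equivalent:
\begin{gather}
M_n-a_n\to_{\PP}0\quad\mbox{for some constants }a_n,\label{stab}\\
\Var M_n\to0,\label{var}\\
\Delta_n\to0.\label{crit}
\end{gather}
\end{theorem}

This is a consequence of bounds that hold at each sample size.

\begin{theorem}
For every $\mu$ and every $n\ge1$,
\begin{equation}\label{main}
\exp(-C/\Delta_n)\ \le\ \Var M_n\ \le\ C\,\frac{\log\log(1/\Delta_n)}{\log(1/\Delta_n)} .
\end{equation}
\end{theorem}

\begin{remark}
For independent variables, $\Delta_n$ has order $(\log n)/n$ and $\Var M_n$ has order $1/\log n$. The
upper bound is therefore optimal except possibly for the iterated logarithm. We do not claim that the
lower bound is optimal. Theorem 2.1 concerns convergence in probability; we do not characterize almost
sure stability.
\end{remark}

Characters $\gamma_j$, $j\in\Lambda$, of an abelian group are {\it dissociated} if
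$\prod\gamma_j^{\epsilon_j}=1$ with $\epsilon_j\in\{-1,0,1\}$ forces all $\epsilon_j=0$. For
$\gamma_j(t)=e^{\ii jt}$ this is the previous notion. A {\it standard complex Gaussian} has independent
$N(0,1)$ real and imaginary parts.

\begin{theorem}
Let $\gamma_1,\dots,\gamma_n$ be nontrivial characters of a finite abelian group $G$, no two equal or
conjugate. Let $p_j>0$ with $\sum p_j=1$, and let $z_j$ be independent standard complex Gaussians. Put
\[
M=\max_{t\in G}\re\sum_j\sqrt{p_j}\,z_j\gamma_j(t),\qquad
\Delta=\max\Big\{\sum_{j\in\Lambda}p_j:\ (\gamma_j)_{j\in\Lambda}\mbox{ is dissociated}\Big\}.
\]
Then \eqref{main} holds with $M$ and $\Delta$ in place of $M_n$ and $\Delta_n$.
\end{theorem}

\section{Proofs of the main results}

We use Gaussian integration by parts, the Wiener chaos expansion and two standard inequalities; see
Janson (1997) and Ledoux and Talagrand (1991). First, a $1$-Lipschitz function $f$ of a standard Gaussian
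vector, such as $M_n$, satisfies
\begin{equation}\label{conc}
\Var f\le1,\qquad\E|f-\E f|^4\le C.
\end{equation}
Second (Sudakov--Fernique), if centered Gaussian vectors satisfy $\E(Y_k-Y_l)^2\le\E(Z_k-Z_l)^2$ for all
$k,l$, then $\E\max Y_k\le\E\max Z_k$.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for Schatten norms of matrices, and $\preceq$ for
the positive semidefinite order.

The first two lemmas are general tools, and we prove them in full. Lemma 3.2 is a convex counterpart of
the noise sensitivity theorem of Benjamini, Kalai and Schramm (1999). The use of the second chaos as a
substitute for influences comes from De, Nadimpalli and Servedio (2021). The induction in Lemma 3.1 was
suggested by pendant pairs of symmetric submodular functions (Queyranne, 1998) and by the monogamy of
entanglement. Its matrices $G_i$ are the smoothing operators of Datta and Renner (2009), in the geometric
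mean form of Regula, Lami and Datta (2025).

Let $T\in H_1\otimes\dots\otimes H_k$, where the $H_i$ are finite dimensional Euclidean spaces. Let
$T_{(i)}$ be $T$ written as a matrix with rows labeled by the $i$-th index, and put
$\rho_i(T)=T_{(i)}T_{(i)}^{*}$. Thus $\tr\rho_i(T)=|T|^2$. For $i\ne j$, let $T^{ij}$ be the random
matrix, with row index $i$ and column index $j$, obtained by contracting all other indices with
independent standard Gaussian vectors.

\begin{lemma}
For $k\ge2$ there are constants $A_k\le k^{Ck}$ such that, for every $T$ and every $q\le k$,
\[
|T|^2\le A_k\sum_{i\ne q}\sum_{j\ne i}\E\|\rho_i(T)^{1/2}T^{ij}\|_1 .
\]
\end{lemma}

{\it Proof}~~For $k=2$ equality holds with $A_2=1$. Let $k=m+1\ge3$. We may assume that $q=k$ and
$|T|=1$. After replacing $H_i$ by the range of $\rho_i=\rho_i(T)$, we may assume that each $\rho_i$ is
invertible. For $x\in H_k$, let $\psi(x)$ be the contraction of the last index of $T$ with $x$, and put
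$s_i(x)=\rho_i(\psi(x))$ for $i\le m$. Let $g,g'$ be independent standard Gaussian vectors in $H_k$.
Then $\E s_i(g)=\rho_i$.

For $L\ge1$, with $D=L\rho_i+s_i(x)$, define
\[
G_i^L(x)=D^{-1/2}\big(D^{1/2}L\rho_iD^{1/2}\big)^{1/2}D^{-1/2},\qquad P_i^L(x)=I-G_i^L(x).
\]
These matrices act on the $i$-th index, so matrices with different subscripts commute. The matrix
$G=G_i^L(x)$ satisfies $GDG=L\rho_i$. Operator monotonicity of the square root gives
$0\preceq G\preceq I$. Since $I-G\preceq I-G^2$ and $\tr((I-G^2)D)=\tr s_i(x)$, we get
\begin{equation}\label{filter}
G_i^L(x)s_i(x)G_i^L(x)\preceq L\rho_i,\qquad
\E|P_i^L(g)^{1/2}\psi(g')|^2=\E\tr\big(P_i^L(g)\rho_i\big)\le1/L .
\end{equation}
We claim that, for $i\ne j$ and $R=P_i^L(g)^{1/2}P_j^L(g)^{1/2}$,
\begin{equation}\label{mono}
\big(\E|R\psi(g)|^2\big)^{1/2}\le6L^{-1/6}.
\end{equation}
Put $a=L^{-1/6}$ and $L'=L^{2/3}$. The vectors $h=g\cos a+g'\sin a$ and $h'=-g\sin a+g'\cos a$ are
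independent and standard Gaussian, and $h=(g'-h'\cos a)/\sin a$. By linearity of $\psi$,
\[
\psi(g)=\psi(g-h)+G_j^{L'}(h)\psi(h)+\frac{P_j^{L'}(h)\psi(g')}{\sin a}
-\frac{\cos a\;P_j^{L'}(h)\psi(h')}{\sin a}.
\]
Apply $R$ and take $L^2$ norms. The first term contributes at most $a$. By \eqref{filter}, the second
contributes at most $(L'\,\E\tr(P_j^L(g)\rho_j))^{1/2}\le a$. In the third we move $P_i^L(g)^{1/2}$ next
to $\psi(g')$ and obtain at most $L^{-1/2}/\sin a\le2a$. The fourth contributes at most
$(L')^{-1/2}/\sin a\le2a$, by \eqref{filter} for the pair $h,h'$. This proves \eqref{mono}.

Take $L=(6m)^6$ and write $G_i=G_i^L(g)$, $P_i=P_i^L(g)$. Simultaneous diagonalization and a union bound
give
\[
I\preceq\sum_{q'\le m}\prod_{i\ne q'}G_i+\sum_{i<j}P_iP_j .
\]
By \eqref{mono}, $\sum_{i<j}\E\ip{\psi(g)}{P_iP_j\psi(g)}\le1/2$. Hence there is $q'\le m$ such that
$\Psi=\prod_{i\ne q'}G_i^{1/2}\psi(g)$ satisfies $\E|\Psi|^2\ge1/(2m)$.

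Let $i\ne q'$ and $j\ne i$. We have $\rho_i(\Psi)\preceq G_i^{1/2}s_i(g)G_i^{1/2}$, and so
$G_i^{1/2}\rho_i(\Psi)G_i^{1/2}\preceq L\rho_i$. Therefore
\[
\|\rho_i(\Psi)^{1/2}\Psi^{ij}\|_1\le\sqrt L\,\|\rho_i^{1/2}Y\|_1,
\]
where $Y$ is $\psi(g)$ contracted in each index $l\ne i,j$ with a vector $J_lg_l$. Here the $g_l$ are new
independent standard Gaussian vectors, and $J_l$ is $G_l^{1/2}$ or $I$. Given $g$, adding an independent
$N(0,I-J_l^2)$ vector to $J_lg_l$ makes it standard. Jensen's inequality thus gives
$\E\|\rho_i^{1/2}Y\|_1\le\E\|\rho_i^{1/2}T^{ij}\|_1$. The induction hypothesis, applied to $\Psi$ and
$q'$ conditionally on $g$, proves the lemma with $A_k=2m\sqrt L\,A_m=432m^4A_m$.~$\Box$

\begin{lemma}
Let $f$ be a convex $1$-Lipschitz function of a finite dimensional standard Gaussian vector $g$. If its
projection on the sum of the first and second chaoses has $L^2$ norm at most $\eta>0$, then
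\[
\Var f(g)\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}.
\]
\end{lemma}

{\it Proof}~~Let $w_k$ be the squared norm of the $k$-th chaos component of $f$, so that
$\sum kw_k=\E|\nabla f|^2\le1$. The function $u(x)=\E f((x+g)/\sqrt2)$ is smooth and convex. Put
$A=\nabla^2u\succeq0$ and $T_k=\E\nabla^ku(g)$. Then
\[
|T_k|^2=k!\,2^{-k}w_k,\qquad\|\E A(g)\|_2\le\eta,\qquad\E\|A(g)\|_2^2=\sum k(k-1)2^{-k}w_k\le1 .
\]
Fix $k=d+2\ge3$ with $T=T_k\ne0$, and put $b=\rho_1(T)^{1/2}/|T|$, so that $\|b\|_2=1$. As $T$ is
symmetric, Lemma 3.1 gives $|T|\le k^2A_k\E\|bT^{12}\|_1$.

Let $g_1,\dots,g_d$ be the Gaussian vectors in $T^{12}$. For a matrix valued function $F$ of these
vectors, put $J_lF=\sum_ag_{l,a}F_a$, where $F_a=\E_l(g_{l,a}F)$ and $\E_l$ integrates over $g_l$.
Wick's formula and the Cauchy--Schwarz inequality give
\[
\E_l\|J_lF\|_4^4\le\Big\|\sum_aF_aF_a^*\Big\|_2^2+2\Big\|\sum_aF_a^*F_a\Big\|_2^2\le3\,\E_l\|F\|_4^4 .
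\]
The last step uses Bessel's inequality in the forms $\sum F_aF_a^*\preceq\E_lFF^*$ and
$\sum F_a^*F_a\preceq\E_lF^*F$.

Put $J=J_1\cdots J_d$, and evaluate $A$ at the standard Gaussian vector $d^{-1/2}\sum g_l$. Integration by
parts gives $T^{12}=d^{d/2}JA$. Choose a random orthogonal matrix $O$ with
$\|bT^{12}\|_1=\ip{bT^{12}}{O}$. Since $J$ is self-adjoint and $\|b^{1/2}O\|_4=1$,
\[
\E\|bT^{12}\|_1=d^{d/2}\,\E\ip{b^{1/2}A}{J(b^{1/2}O)}
\le d^{d/2}3^{d/4}\big(\E\|b^{1/2}A\|_{4/3}^{4/3}\big)^{3/4}.
\]
Because $A\succeq0$,
\[
\|b^{1/2}A\|_{4/3}\le\|b^{1/2}A^{1/2}\|_2\|A^{1/2}\|_4=(\tr bA)^{1/2}\|A\|_2^{1/2}.
\]
By H\"older's inequality,
$(\E\|b^{1/2}A\|_{4/3}^{4/3})^{3/4}\le(\E\tr bA)^{1/2}(\E\|A\|_2^2)^{1/4}\le\eta^{1/2}$.
We conclude that $w_k\le k^{Ck}\eta$ for $k\ge3$. Hence, for every integer $K\ge3$,
\[
\Var f(g)\le\eta^2+K^{CK}\eta+1/K .
\]
For small $\eta$, take $K=\lfloor c\log(1/\eta)/\log\log(1/\eta)\rfloor$. For other $\eta$, use
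\eqref{conc}.~$\Box$

\medskip
The next lemma is a weighted form of results of Pisier (1983) and Rodr\'{\i}guez-Piazza (1987). Its proof
follows Pisier's random selection and the method of Bourgain (1985) for joining sets of very different
sizes.

\begin{lemma}
Let $G$ be the circle or a finite abelian group, with nontrivial characters $\gamma_1,\dots,\gamma_n$.
Let $p_j\ge0$, and define $\Delta$ and $z_j$ as in Theorem 2.3. For real $b_j$ with $\sum b_j^2\le1$,
\[
\E\max_{t\in G}\Big|\sum_jb_j\sqrt{p_j}\,z_j\gamma_j(t)\Big|\le C\sqrt\Delta .
\]
\end{lemma}

{\it Proof}~~At the cost of a factor $4$ we may replace the modulus by the real part. Let $t_0$ be a
measurable maximizer of the real part. Put $c_j=\E z_j\gamma_j(t_0)$, $w_j=|c_j|^2\le2$ and
$w(A)=\sum_{j\in A}w_j$. The expected maximum is $\sum b_j\sqrt{p_j}\re c_j$, so it suffices to prove
\begin{equation}\label{pw}
\sum_jp_jw_j\le C\Delta .
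\end{equation}
Let $t$ be uniform on $G$ and independent of $(z_j)$. Then $t_0-t$ is also independent of $(z_j)$. So the
variables $z_j'=z_j\gamma_j(t_0-t)$ are independent standard complex Gaussians, and
$\E(z_j'\mid t)=c_j\overline{\gamma_j(t)}$. Jensen's inequality gives, for real $x$ and any set $A$,
\begin{equation}\label{subg}
\E\exp\Big(x\sum_{j\in A}w_j\re\gamma_j(t)\Big)\le\E\exp\Big(x\re\sum_{j\in A}\bar c_jz'_j\Big)
=e^{x^2w(A)/2}.
\end{equation}

Let $\delta=10^{-3}$. The absolute constants $R\ge2$ and $\ell_0\ge1$ are chosen below. List the indices
in order of nonincreasing $p_j$. Cut the list into consecutive blocks $A_{\ell_0},\dots,A_{\ell_1}$ with
$R^\ell\le w(A_\ell)\le2R^\ell$, followed by a remainder of $w$-mass less than $R^{\ell_1+1}$. If there
is no complete block, \eqref{pw} follows from $\max p_j\le\Delta$.

Select each $j$ independently with probability $\delta w_j$. Let $S_\ell$ be the selected part of
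$A_\ell$ and put $d_\ell=\delta R^\ell$. By Chebyshev's inequality,
\begin{equation}\label{size}
d_\ell/2\le|S_\ell|\le3d_\ell
\end{equation}
except with probability at most $8/d_\ell$. Call an integer vector $\epsilon=(\epsilon^k)_k$, with
$\epsilon^k\in\mathbb Z^{S_k}$, an {\it $\ell$-relation} if
\[
\prod_j\gamma_j^{\epsilon_j}=1,\qquad\epsilon^\ell\in\{-1,0,1\}^{S_\ell},\qquad
R^k|\epsilon^k|_1\le R^\ell|\epsilon^\ell|_1\ \mbox{ for all }k,
\]
where $|\cdot|_1$ is the sum of absolute values. We show that, with positive probability, \eqref{size}
holds for all $\ell$ and every $\ell$-relation has $|\epsilon^\ell|_1<d_\ell/4$.

Let $E_\ell$ be the set of characters $\prod_{k\ne\ell}\prod_{j\in S_k}\gamma_j^{\epsilon_j}$ with
$|\epsilon^k|_1\le3d_\ell R^{\ell-k}$ for $k\ne\ell$. It is independent of $S_\ell$. The number of
vectors in $\mathbb Z^a$ with $|\cdot|_1\le b$ is $\sum_i2^i\binom ai\binom bi$. This is symmetric in
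$a,b$, and it is at most $(2e(1+y/x))^x$ if $a\le x$ and $b\le y$. So if \eqref{size} holds for the
blocks other than $A_\ell$, then
\[
\ln|E_\ell|\le6d_\ell\sum_{s\ge1}R^{-s}\ln\big(2e(1+R^{2s})\big)\le d_\ell/10,
\]
provided $R$ is large enough.

Fix a character $\chi$. Consider the vectors in $\{-1,0,1\}^{S_\ell}$ that have at least $d_\ell/4$
nonzero entries and satisfy $\prod\gamma_j^{\epsilon_j}=\chi$. Their expected number is at most
$e^{-d_\ell/4}$ times the Fourier coefficient at $\chi$ of
$\prod_{j\in A_\ell}(1+2e\delta w_j\re\gamma_j)$. This product is nonnegative, so the coefficient is at
most its mean. By \eqref{subg}, the mean is at most $\exp(2e^2\delta^2w(A_\ell))\le e^{d_\ell/20}$.

If all the bounds \eqref{size} hold, the part $\epsilon^\ell$ of an $\ell$-relation represents a
character in $E_\ell$. Summing over $E_\ell$ and then over $\ell$, the total probability of failure is at
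most $\sum_{\ell\ge\ell_0}(8/d_\ell+e^{-d_\ell/10})$. This is less than $1$ for large $\ell_0$.

Fix a successful selection. For each $\ell$, choose an $\ell$-relation, possibly zero, with
$|\epsilon^\ell|_1$ maximal. Delete the support of $\epsilon^\ell$ from $S_\ell$. This leaves a set
$\Lambda_\ell$ with $|\Lambda_\ell|\ge d_\ell/4$. The characters indexed by $\bigcup\Lambda_\ell$ are
dissociated. Indeed, a nontrivial relation among them with coefficients $0,\pm1$ would be an
$\ell$-relation for the $\ell$ that maximizes $R^\ell|\epsilon^\ell|_1$. Adding it to the chosen
$\ell$-relation would contradict maximality.

The first block contributes at most $2R^{\ell_0}\Delta$ to \eqref{pw}. The block or remainder that
follows $A_\ell$ contributes at most
$2R^{\ell+1}\min_{j\in A_\ell}p_j\le(8R/\delta)\sum_{j\in\Lambda_\ell}p_j$.
Summing proves \eqref{pw}.~$\Box$

\medskip
We return to the stationary sequence. Regard $\HH=L^2(\mu;\mathbb C)$ as a real Hilbert space with
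$\ip fh=\re\int f\bar h\,d\mu$. Let $v_k(\lambda)=e^{\ii k\lambda}$, and let $U$ be multiplication by
$e^{\ii\lambda}$. We may take $X_k=W(v_k)$, where $W$ is an isonormal Gaussian process on $\HH$. For fixed
$n$, write $M^{(s)}=\max_{s<k\le s+n}X_k$.

\begin{lemma}
The projection of $M_n$ on the sum of the first and second chaoses has $L^2$ norm at most
$C\Delta_n^{1/5}$.
\end{lemma}

{\it Proof}~~Write $\Delta=\Delta_n$ and $p_j=\mu(I_{n,j})$. We may assume that $\Delta$ is small, so
that $n\ge1/\Delta$ is large. Put $h=\lceil\Delta^{3/5}n\rceil$. Then
$\Delta^{3/5}\le h/n\le2\Delta^{3/5}\le1/2$.

The differences $m_{k+1}-m_k=\E(X_0-M_k)^+$ are nonincreasing. Also $m_n-m_{\lceil n/2\rceil}\le1$ by
\eqref{conc}, since $M_n$ is the larger of two variables distributed as $M_{\lceil n/2\rceil}$. Hence
\[
\E|M^{(s)}-M_n|\le2(m_{n+s}-m_n)\le6s/n .
\]
Put $\bar M=h^{-1}\sum_{s=1}^hM^{(s)}$. Interpolation with the fourth moment bound in \eqref{conc} gives
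$\|\bar M-M_n\|_{L^2}\le C(h/n)^{1/3}\le C\Delta^{1/5}$. It remains to bound each of the first two chaos
components of $\bar M$ by $C(\Delta n/h)^{1/2}$.

Let $\tau$ be the first maximizer of $X_1,\dots,X_n$. The gradient of $M_n$ is $v_\tau$ a.s. So the first
component of $\bar M$ has norm $|\E\,h^{-1}\sum_sv_{\tau+s}|\le|h^{-1}\sum_sv_s|$. Since $p_j\le\Delta$,
\[
\Big|\frac1h\sum_{s=1}^hv_s\Big|^2\le\Delta\Big(1+\sum_{j\ge1}\min\Big\{1,\frac{n^2}{h^2j^2}\Big\}\Big)
\le\frac{C\Delta n}h .
\]

Let $H$ be the mean Hessian of $M_n$, in the sense of distributions. It is a finite rank operator with
$\ip HB=\E\,W(Bv_\tau)$ for every Hilbert--Schmidt operator $B$ on $\HH$. The mean Hessian of $\bar M$ is
$\bar H=h^{-1}\sum_sU^sHU^{-s}$, and the second component of $\bar M$ has norm $\|\bar H\|_2/\sqrt2$.
Fix $B$ with $\|B\|_2=1$ and put $\bar B=h^{-1}\sum_sU^{-s}BU^s$. Then
\begin{equation}\label{incr}
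\ip{\bar H}B\le\E\max_{1\le k\le n}W(\bar Bv_k),\qquad
|\bar Bv_k-\bar Bv_l|^2\le\frac1h\sum_{s=1}^h|Bv_{k+s}-Bv_{l+s}|^2 .
\end{equation}

Put $q=\lfloor n/4\rfloor$. Let $\chi$ be the convolution on $\mathbb Z$ of the indicator of $[2-q,n+h]$
with the uniform distribution on $\{0,\dots,q-1\}$. It equals $1$ on $[1,n+h]$ and vanishes outside an
interval of $2n$ integers. Moreover,
\[
\Big|\sum_s\chi(s)e^{\ii sx}\Big|\le\frac{Cn}{1+n^2\operatorname{dist}(x,2\pi\mathbb Z)^2}.
\]
Extend $F(s)=\chi(s)Bv_s$ from that interval with period $2n$. For $\nu$ modulo $2n$, let $a_\nu$ be the
norm of $(2n)^{-1}\sum_{s\bmod2n}F(s)e^{-\ii\pi\nu s/n}$ in the complexification of $\HH$.

The real and imaginary parts of this vector have the form $\pm Bf$, where $f(\lambda)$ is
$(2n)^{-1}\sum_s\chi(s)e^{\ii s\lambda}\cos(\pi\nu s/n)$ or the same sum with a sine. On $I_{n,j}$ we have
$|f|\le C(K(j-\nu)+K(j+\nu))$, where $K(x)=(1+\operatorname{dist}(x,2n\mathbb Z)^2)^{-1}$. Let $b_j$ be
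the Hilbert--Schmidt norm of $B$ restricted to functions supported in $I_{n,j}$. Then $\sum b_j^2=1$ and
\begin{equation}\label{conv}
a_\nu\le C\sum_{j=1}^n\big(K(j-\nu)+K(j+\nu)\big)b_j\sqrt{p_j}.
\end{equation}

Consider the norm $N(a)=\E\max_{k\in\mathbb Z}|\sum_{\nu\bmod2n}a_\nu z_\nu e^{\ii\pi\nu k/n}|$. It is
nondecreasing in each $|a_\nu|$, and it is invariant under shifts and reflection of $\nu$. Since
$\sum_{x\bmod2n}K(x)\le C$, \eqref{conv} and Lemma 3.3 give $N(a)\le C\sqrt\Delta$.

Finally, \eqref{incr} and Parseval's identity give, for $1\le k,l\le n$,
\[
|\bar Bv_k-\bar Bv_l|^2\le\frac1h\sum_{s\bmod2n}|F(k+s)-F(l+s)|^2
=\frac{2n}h\sum_\nu a_\nu^2\,|e^{\ii\pi\nu k/n}-e^{\ii\pi\nu l/n}|^2 .
\]
By the Sudakov--Fernique inequality, $\ip{\bar H}B\le(2n/h)^{1/2}N(a)\le C(\Delta n/h)^{1/2}$.~$\Box$

\medskip
For the lower bounds we need a theorem of F\"ollmer (1985); see also Lehec (2013). Suppose that the law of
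a finite dimensional process $(B_s)_{0\le s\le1}$ has density $F(B_1)$ with respect to Wiener measure,
where $F$ is bounded above and away from zero. Put $u_s=\E(B_1-B_s\mid B_r,\,r\le s)/(1-s)$. Then
\begin{equation}\label{foll}
B_1-\int_0^1u_s\,ds\ \mbox{ is standard Gaussian, and }\ \E\int_0^1|u_s|^2ds=2\,\E\ln F(B_1).
\end{equation}

In the next lemma, $v$ will be the gradient of the maximum and the $\phi_j$ will be the phases of the
dissociated waves at its location.

\begin{lemma}
Let $g$ be a standard Gaussian vector in a finite dimensional Euclidean space
$\mathbb C^\Lambda\oplus\HH_1$. Write $y(j)\in\mathbb C$ for the $j$-th coordinate of a vector $y$. On the
same probability space, let $v$ be a random unit vector and let $\phi_j$, $j\in\Lambda$, be random
angles. Let $\sigma_j>0$, $0<D=\sum\sigma_j^2\le1$ and $V\ge0$. Assume that
\begin{itemize}
\item[(a)] $\re(v(j)e^{-\ii\phi_j})\ge\sigma_j/2$ a.s.;
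\item[(b)] $\E\prod_j(1+\delta_j\cos(x_j-\phi_j))\le26^2$ for all $\delta_j\in[0,1]$ and real $x_j$;
\item[(c)] the numbers $\kappa_j=\E\re(g(j)\overline{v(j)})$ satisfy $\sum\kappa_j^2\le4V$;
\item[(d)] a nonrandom function $\Phi$ satisfies $\ip yv\le\Phi(y)$ for all $y$, and
$\E(\Phi(g)-m)^2\le2V$, where $m=\E\ip gv$.
\end{itemize}
Then $V\ge\exp(-C/D)$.
\end{lemma}

{\it Proof}~~Put $K=\lceil144/D\rceil$. For $\ell\in\mathbb Z$, let
\[
\delta_{\ell j}=2^\ell\sigma_j,\qquad\Lambda_\ell=\{j:\ 2^{-K-1}<\delta_{\ell j}\le1/2\}.
\]
Each $j$ lies in exactly $K$ of these sets. Given $(g,v,\phi)$, draw independent complex variables
$\zeta_{\ell j}$, $j\in\Lambda_\ell$, with densities $1+\delta_{\ell j}\cos(\arg z-\phi_j)$ relative to
the standard complex Gaussian law. The conditional mean of $\zeta_{\ell j}$ is
$\sqrt{\pi/8}\,\delta_{\ell j}e^{\ii\phi_j}$. By (a),
\begin{equation}\label{gain}
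\E\re\big(\zeta_{\ell j}\overline{v(j)}\big)\ge\delta_{\ell j}\sigma_j/4 .
\end{equation}
By (b), the vector $\zeta_\ell=(\zeta_{\ell j})_{j\in\Lambda_\ell}$ has unconditional density at most
$26^2$ relative to the standard Gaussian law.

We next modify $g$ to make it independent of these variables. Let $B_s$ be $sg$ plus a Brownian bridge
independent of everything so far. Let $\mathcal Z_\ell=\sigma(\zeta_k:k\le\ell)$, and put
\[
u_s^\ell=\frac{\E(B_1-B_s\mid\mathcal Z_\ell;\,B_r,\,r\le s)}{1-s},\qquad
g^\ell=g-\int_0^1u_s^\ell\,ds .
\]
The likelihoods of the $\zeta_{kj}$ lie in $[1/2,3/2]$, so \eqref{foll} applies conditionally on
$\mathcal Z_\ell$. Thus $g^\ell$ is standard Gaussian and independent of $\mathcal Z_\ell$. Moreover
$\|u^\ell\|^2=2I(g;\mathcal Z_\ell)$, where $\|u\|^2=\E\int_0^1|u_s|^2ds$ and $I$ denotes mutual
information.

For each $s$, the sequence $u_s^\ell$ is a martingale in $\ell$ that vanishes for very negative $\ell$. By
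orthogonality and the chain rule, its differences $d^\ell=u^\ell-u^{\ell-1}$ satisfy
\begin{equation}\label{info}
\|d^\ell\|^2=2I(g;\zeta_\ell\mid\mathcal Z_{\ell-1})\le\sum_{j\in\Lambda_\ell}\delta_{\ell j}^2 .
\end{equation}
Indeed, this conditional information is at most the mean relative entropy of the law of $\zeta_\ell$
given $(g,v,\phi,\mathcal Z_{\ell-1})$ with respect to the standard Gaussian law. Each coordinate
contributes at most its $\chi^2$ divergence, which is $\delta_{\ell j}^2/2$.

Let $Q_\ell$ be the projection that sets the coordinates in $\Lambda_\ell$ to zero. The vector
$y^\ell=Q_\ell g^\ell+\zeta_\ell$ has density at most $26^2$ relative to the law of $g$. By (d),
\[
\E\ip{y^\ell}v\le\E\Phi(y^\ell)\le m+26\sqrt{2V}.
\]
Expanding the left side and using \eqref{gain}, we obtain
\begin{equation}\label{level}
\frac{2^\ell}4\sum_{j\in\Lambda_\ell}\sigma_j^2\le\sum_{j\in\Lambda_\ell}\kappa_j+37\sqrt V
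+\E\int_0^1\ip{Q_\ell u_s^\ell}v\,ds .
\end{equation}

Multiply by $2^{-\ell}$ and sum over the $\ell$ with $\Lambda_\ell\ne\emptyset$. The left side becomes
$KD/4$. If $j\in\Lambda_\ell$, then $2^{-\ell}<2^{K+1}\sigma_j\le2^{K+1}$. By (c), the first two terms on
the right therefore contribute at most
\[
2^{K+2}\Big(\sum_j|\kappa_j|\sigma_j+37\sqrt V\Big)\le156\cdot2^K\sqrt V .
\]
For the third term, write $\sum_\ell2^{-\ell}Q_\ell u^\ell=\sum_kR_kd^k$, where the $R_k$ are nonrandom
operators of norm at most $2^{1-k}$. The $R_kd^k$ are again martingale differences. By \eqref{info},
\[
\Big\|\sum_kR_kd^k\Big\|^2\le\sum_k4^{1-k}\sum_{j\in\Lambda_k}\delta_{kj}^2=4KD .
\]
Since $|v|=1$, we arrive at $KD/4-2\sqrt{KD}\le156\cdot2^K\sqrt V$. The left side is at least $12$,
because $KD\ge144$. Hence $\sqrt V\ge2^{-K}/13$.~$\Box$

\medskip
{\it Proof of Theorem 2.2}~~The upper bound follows from Lemmas 3.2 and 3.4. For the lower bound we verify
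the hypotheses of Lemma 3.5 with $V=\Var M_n$.

Take a dissociated set $\Lambda$ that attains $\Delta_n$, and cut each $I_{n,j}$ into $13$ equal parts. By
the pigeonhole principle, there are $\alpha\in[0,\pi/n]$ and sets $J_j\subseteq I_{n,j}$ such that
\[
|\lambda-j\pi/n+\alpha|\le\frac1{8n}\ \mbox{ on }J_j,\qquad
D:=\sum_{j\in\Lambda}\sigma_j^2\ge\frac{\Delta_n}{13},\quad\mbox{where }\sigma_j^2=\mu(J_j).
\]
Discard the $j$ with $\sigma_j=0$ and put $f_j=\sigma_j^{-1}1_{J_j}$. Let $g$ be a standard Gaussian
vector in the real span of $v_1,\dots,v_{2n}$ and the orthogonal planes $\mathbb Cf_j$. Thus
$y(j)=\int yf_j\,d\mu$, and we may take $X_k=\ip g{v_k}$ for $1\le k\le2n$.

Let $S$ be uniform on $\{0,\dots,n-1\}$ and $\xi$ uniform on $[0,1/13]$, with $g,S,\xi$ independent. Let
$\tau$ be the first maximizer of $X_k$ over $S<k\le S+n$. Define
\begin{equation}\label{phase}
v=v_\tau,\qquad t=\frac{\pi(\tau+\xi)}n,\qquad\omega=\frac{\lfloor4\alpha\tau\rfloor}4,\qquad
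\phi_j=jt-\omega .
\end{equation}
Since $\tau<2n$, for $\lambda\in J_j$ we have $|\tau\lambda-\phi_j|\le1/4+1/4+\pi/13\le3/4$. As
$\cos(3/4)>1/2$, condition (a) holds.

By stationarity, $\tau-S$ is independent of $S$, so $\PP(\tau=k)\le1/n$ for all $k$. Hence $t$ has density
at most $26$ relative to the uniform law on $[0,2\pi]$. The variable $\omega$ takes at most $26$ values.
For each fixed value $\omega_0$, dissociation gives
\[
\frac1{2\pi}\int_0^{2\pi}\prod_{j\in\Lambda}\big(1+\delta_j\cos(x_j+\omega_0-js)\big)\,ds=1 .
\]
The products are nonnegative, so summing over $\omega_0$ proves (b).

Integration by parts, given $S$, shows that $\kappa_j=\E[(|g(j)|^2-2)M^{(S)}]$. The variables
$(|g(j)|^2-2)/2$ are centered and orthonormal, and $M^{(S)}$ is distributed as $M_n$. So (c) is Bessel's
inequality.

Finally take $\Phi(y)=\max_{1\le k\le2n}\ip y{v_k}$. We have $m=m_n$ and
$\Phi(g)=\max(M^{(0)},M^{(n)})$. Therefore $(\Phi(g)-m)^2\le(M^{(0)}-m)^2+(M^{(n)}-m)^2$, which
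proves (d).~$\Box$

\medskip
{\it Proof of Theorem 2.1}~~Theorem 2.2 shows that \eqref{var} and \eqref{crit} are equivalent. Clearly
\eqref{var} implies \eqref{stab} with $a_n=m_n$. If \eqref{stab} holds and $M_n'$ is an independent copy
of $M_n$, then $M_n-M_n'\to_{\PP}0$. The fourth moments of these differences are bounded, by
\eqref{conc}. Hence $2\Var M_n=\E(M_n-M_n')^2\to0$.~$\Box$

\medskip
{\it Proof of Theorem 2.3}~~In $\mathbb C^n$, put $g=(z_j)$ and
$v_t=(\sqrt{p_j}\,\overline{\gamma_j(t)})$, so that $M=\max_t\ip g{v_t}$. Choose $\tau$ uniformly among
the maximizers. The action $z_j\mapsto z_j\gamma_j(s)$ of $G$ preserves $M$ and the law of $g$, so $\tau$
is uniform on $G$.

For the lower bound, take an optimal dissociated $\Lambda$. Apply Lemma 3.5 with $v=v_\tau$,
$\sigma_j=\sqrt{p_j}$, $e^{\ii\phi_j}=\overline{\gamma_j(\tau)}$, $\Phi(y)=\max_t\ip y{v_t}$ and
$V=\Var M$. Conditions (a) and (d) are immediate, the expectation in (b) equals $1$, and (c) is again
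Bessel's inequality.

For the upper bound, note that $\E v_\tau=0$, so the first chaos component vanishes. The mean Hessian $H$
of $M$ is positive semidefinite and commutes with the action of $G$. No two of the characters are equal
or conjugate, so by Schur's lemma $H$ is block diagonal over the $n$ coordinate planes. Its $j$-th block
has trace $\kappa_j=\E\re(\sqrt{p_j}z_j\gamma_j(\tau))$. By Lemma 3.3,
\[
\|H\|_2\le\Big(\sum\kappa_j^2\Big)^{1/2}=\sup_{\sum b_j^2\le1}\sum b_j\kappa_j\le C\sqrt\Delta .
\]
Now apply Lemma 3.2.~$\Box$

\section{Hypothesis testing for the power of moments}

Suppose that we observe $Y_k=\psi(X_k)$. The function $\psi$ is unknown, positive, continuous and strictly
increasing. The measure $\mu$ is known and has no atoms; equivalently, $\{X_k\}$ is ergodic (Maruyama,
1949). Assume that, for some $0<\theta<\infty$,
\begin{equation}\label{tail}
\ln\PP(Y_1>y)=-\theta\ln y+o\big(\sqrt{\ln y}\big)\quad\mbox{as }y\to\infty .
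\end{equation}
Then $\theta$ is the power of moments of $Y_1$. The tail condition in Theorem 2.6 (iii) of Chang et al.\
(2017) implies \eqref{tail}. We adjust their estimator for dependence by putting
\[
\tilde\theta_n=\frac{m_n^2}{2\log n}\,\hat\theta_n=\frac{m_n^2}{2\log\max_{1\le k\le n}Y_k}.
\]

\begin{theorem}
Under these assumptions, $m_n\to\infty$ and $\tilde\theta_n-\theta=O_{\PP}(1/m_n)$. The following
statements are equivalent:
\begin{itemize}
\item[(i)] $\Delta_n\to0$;
\item[(ii)] $m_n(\tilde\theta_n-\theta)\to_{\PP}0$;
\item[(iii)] $\PP(\tilde\theta_n>\theta+\epsilon/m_n)\to0$ for every $\epsilon>0$.
\end{itemize}
\end{theorem}

{\it Proof}~~Ergodicity gives $M_n\uparrow\infty$ a.s., so $m_n\to\infty$. We have
$\PP(Y_1>\psi(x))=\exp(-x^2/2+O(\ln x))$. Together with \eqref{tail}, this gives first
$2\theta\ln\psi(x)\sim x^2$ and then $2\theta\ln\psi(x)=x^2+o(x)$. The variables $Z_n=M_n-m_n$ are
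bounded in $L^4$, so
\[
m_n(\tilde\theta_n-\theta)=-2\theta Z_n+o_{\PP}(1).
\]
This proves the first assertion. By Theorem 2.1, it also shows that (i) and (ii) are equivalent. Clearly
(ii) implies (iii). If (iii) holds, then $Z_n^-\to_{\PP}0$, so $\E|Z_n|=2\E Z_n^-\to0$, which
gives (ii).~$\Box$

\medskip
Consider the test that rejects $H_0:\theta\le\theta_0$ when $\tilde\theta_n>\theta_0+\epsilon/m_n$. Its
power tends to $1$ at each $\theta>\theta_0$. At the boundary $\theta=\theta_0$, its rejection probability
tends to $0$ for every $\epsilon>0$ exactly when $\Delta_n\to0$.

\section{A theoretical application of the main results}

Call $\mu$ {\it stable} if the corresponding Gaussian sequence has stable maxima.

\begin{theorem}
{\bf (i)} Every probability measure that is absolutely continuous with respect to a stable measure is
stable. A finite convex combination of stable measures is stable.

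{\bf (ii)} For $n\ge2$,
\[
\Delta_n^2\le\frac{C\log n}n\sum_{k=0}^{n-1}r(k)^2\qquad\mbox{and}\qquad
\Delta_n\le C\Big(n^{-1/4}+\sup_{k\ge n^{1/4}}|r(k)|\Big).
\]
In particular, $\mu$ is stable if $n^{-1}\sum_{k<n}r(k)^2=o(1/\log n)$, or if $r(k)\to0$.
\end{theorem}

By (i), stability survives nonzero linear filtering and the addition of independent sequences with
stable maxima, within the class of stationary Gaussian sequences.

\medskip
{\it Proof}~~(i) The functional $\Delta_n$ is convex. If $\nu\ll\mu$, then
$\Delta_n(\nu)\le L\Delta_n(\mu)+\int(d\nu/d\mu-L)^+d\mu$ for every $L>0$. Apply Theorem 2.1.

(ii) A dissociated $\Lambda\subseteq\{1,\dots,n\}$ satisfies $2^{|\Lambda|}\le n^2+1\le n^3$. Hence
$\Delta_n^2\le C\log n\sum_j\mu(I_{n,j})^2$. Let $\tilde\mu$ be the symmetrization of $\mu$ on
$[-\pi,\pi]$. Then
\[
\sum_j\mu(I_{n,j})^2\le C\iint\Big|\frac1n\sum_{k=1}^ne^{\ii k(\lambda-\lambda')}\Big|^2
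d\tilde\mu(\lambda)\,d\tilde\mu(\lambda')=\frac C{n^2}\sum_{k,l=1}^nr(k-l)^2,
\]
because the integrand is at least $4/\pi^2$ when $|\lambda-\lambda'|\le\pi/n$. This gives the first bound.

For the second, use the construction \eqref{phase}, but with $\tau$ uniform on $\{1,\dots,n\}$.
Condition (a) still holds. Draw one variable $\zeta_j$ for each $j\in\Lambda$, as in Lemma 3.5, with
parameter $\delta=1/20$. The vector $y=\sum\sigma_j\zeta_jf_j$ has $\E|y|^2=2D$, and
$\E\ip y{v_\tau}\ge D/80$ by \eqref{gain}. Let $\tau'$ be a conditionally independent copy of $\tau$ given
$\zeta$. By the Cauchy--Schwarz inequality,
\[
\E\,r(\tau-\tau')=\E\big|\E(v_\tau\mid\zeta)\big|^2\ge cD\ge c\Delta_n .
\]
By Bayes' formula, $\PP(\tau=k\mid\zeta)\le n^{-1}(21/19)^{|\Lambda|}\le n^{-1/2}$. So
$\PP(|\tau-\tau'|<n^{1/4})\le3n^{-1/4}$, and the second bound follows.~$\Box$

\begin{example}[Stability without decay of correlations]
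Let $\mu$ be the law of $2\pi\sum_{i\ge1}\epsilon_i8^{-i}$, where the $\epsilon_i$ are independent and
uniform on $\{0,1\}$. Then $r(8^i)=r(1)>0$ for all $i$. Every interval $I$ has $\mu(I)\le C|I|^{1/3}$, so
$\Delta_n\le Cn^{-1/3}\log n$. The maxima are stable, and $\Var M_n\le C\log\log n/\log n$.
\end{example}

\begin{example}[Ergodicity without stability]
Put $n_i=2^{2^{i+1}}$, so that $n_{i+1}=n_i^2$. We construct sets $\Lambda_i\subseteq\{1,\dots,n_i\}$ of
size $2^i$, starting from $\Lambda_0=\{2\}$. Give each $j\in\Lambda_i$ two children of the form
$(j-1)n_i+2^a$, using each exponent $a\in\{0,\dots,2^{i+1}-1\}$ exactly once overall. Let
$\Lambda_{i+1}$ be the set of children. Its elements have distinct $2$-adic valuations, so it is
dissociated.

The interval of a child lies inside the interval of its parent. Let $\mu$ be the law of the limit point of
a uniformly chosen line of descent. A point lies in at most two closed intervals of each generation, so
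$\mu$ has no atoms and the Gaussian sequence is ergodic. Also $\mu(I_{n_i,j})=2^{-i}$ for
$j\in\Lambda_i$. Hence $\Delta_{n_i}=1$, and $\Var M_{n_i}\ge c$ for every $i$.

An interval of length at most $\pi/n_i$ has mass at most $2^{1-i}$. It follows that
$\mu(I)\le C/\log(1/|I|)$ for every interval $I$. In
\[
\frac1n\sum_{k=0}^{n-1}r(k)^2=\iint\frac1n\sum_{k=0}^{n-1}e^{\ii k(\lambda-\lambda')}\,
d\tilde\mu(\lambda)\,d\tilde\mu(\lambda'),
\]
the region where $\lambda-\lambda'$ is within $n^{-1/2}$ of $2\pi\mathbb Z$ contributes $O(1/\log n)$. The
rest contributes $O(n^{-1/2})$. So $o(1/\log n)$ in Theorem 5.1 cannot be replaced by $O(1/\log n)$.
\end{example}

\begin{example}[Spin glasses on arbitrary graphs]
Consider a finite simple graph with $N$ vertices and at least one edge. Give its edges independent centered
Gaussian couplings $J_{ab}$ with positive variances $p_{ab}$ summing to $1$. Let
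\[
M=\max_{s\in\{-1,1\}^N}\sum_{ab}J_{ab}s_as_b .
\]
The characters $s_as_b$ of a set of edges are dissociated exactly when those edges contain no cycle. By
Theorem 2.3, along any sequence of such weighted graphs, $\Var M\to0$ if and only if the largest
$p$-weight of a forest tends to $0$. For connected graphs with equal weights, this says that the average
degree tends to infinity. Superconcentration for the complete graph is due to Chen, Handschy and Lerman
(2018); see also Eldan (2020). Its failure for bounded degrees is due to Chatterjee (2014).
\end{example}

\bigskip
\noindent{\bf References}

\begin{enumerate}\small
\item Barndorff-Nielsen, O.: On the limit behaviour of extreme order statistics. {\em Ann. Math. Statist.}
{\bf 34}, 992--1002 (1963)
\item Benjamini, I., Kalai, G., Schramm, O.: Noise sensitivity of Boolean functions and applications to
percolation. {\em Publ. Math. IH\'ES} {\bf 90}, 5--43 (1999)
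\item Berman, S.M.: A law of large numbers for the maximum in a stationary Gaussian sequence.
{\em Ann. Math. Statist.} {\bf 33}, 93--97 (1962)
\item Berman, S.M.: Limit theorems for the maximum term in stationary sequences. {\em Ann. Math. Statist.}
{\bf 35}, 502--516 (1964)
\item Bourgain, J.: Sidon sets and Riesz products. {\em Ann. Inst. Fourier} {\bf 35}, 137--148 (1985)
\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A simple point estimator of the power of moments.
arXiv:1703.10716 (2017)
\item Chatterjee, S.: {\em Superconcentration and Related Topics.} Springer, Cham (2014)
\item Chen, W.-K., Handschy, M., Lerman, G.: On the energy landscape of the mixed even $p$-spin model.
{\em Probab. Theory Related Fields} {\bf 171}, 53--95 (2018)
\item Datta, N., Renner, R.: Smooth entropies and the quantum information spectrum.
{\em IEEE Trans. Inform. Theory} {\bf 55}, 2807--2815 (2009)
\item De, A., Nadimpalli, S., Servedio, R.A.: Convex influences. arXiv:2109.03107 (2021)
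\item Ding, J., Eldan, R., Zhai, A.: On multiple peaks and moderate deviations for the supremum of a
Gaussian field. {\em Ann. Probab.} {\bf 43}, 3468--3493 (2015)
\item Eldan, R.: A simple approach to chaos for $p$-spin models. arXiv:2004.14885 (2020)
\item F\"ollmer, H.: An entropy approach to the time reversal of diffusion processes. In:
{\em Stochastic Differential Systems}, Lect. Notes Control Inf. Sci. {\bf 69}, 156--163. Springer (1985)
\item Gnedenko, B.V.: Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire.
{\em Ann. of Math.} {\bf 44}, 423--453 (1943)
\item Janson, S.: {\em Gaussian Hilbert Spaces.} Cambridge University Press (1997)
\item Ledoux, M., Talagrand, M.: {\em Probability in Banach Spaces.} Springer, Berlin (1991)
\item Lehec, J.: Representation formula for the entropy and functional inequalities.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 49}, 885--899 (2013)
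\item Li, J., Muirhead, S.: The maximum of a strongly correlated Gaussian process. arXiv:2605.20700 (2026)
\item Maruyama, G.: The harmonic analysis of stationary stochastic processes.
{\em Mem. Fac. Sci. Kyushu Univ. A} {\bf 4}, 45--106 (1949)
\item McCormick, W.P.: Weak convergence for the maxima of stationary Gaussian processes using random
normalization. {\em Ann. Probab.} {\bf 8}, 483--497 (1980)
\item Mittal, Y., Ylvisaker, D.: Limit distributions for the maxima of stationary Gaussian processes.
{\em Stochastic Process. Appl.} {\bf 3}, 1--18 (1975)
\item Mittal, Y., Ylvisaker, D.: Strong laws for the maxima of stationary Gaussian processes.
{\em Ann. Probab.} {\bf 4}, 357--371 (1976)
\item Pickands, J.: Maxima of stationary Gaussian processes. {\em Z. Wahrsch. Verw. Gebiete} {\bf 7},
190--223 (1967)
\item Pisier, G.: Arithmetic characterizations of Sidon sets. {\em Bull. Amer. Math. Soc.} {\bf 8},
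87--89 (1983)
\item Queyranne, M.: Minimizing symmetric submodular functions. {\em Math. Programming} {\bf 82},
3--12 (1998)
\item Regula, B., Lami, L., Datta, N.: Tight relations and equivalences between smooth relative
entropies. arXiv preprint (2025)
\item Rodr\'{\i}guez-Piazza, L.: Caract\'erisation des ensembles $p$-Sidon p.s.
{\em C. R. Acad. Sci. Paris S\'er. I} {\bf 305}, 237--240 (1987)
\item Tanguy, K.: Some superconcentration inequalities for extrema of stationary Gaussian processes.
arXiv:1503.06563 (2015)
\end{enumerate}

\end{document}
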